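# Low-rank retractions: the second-order property without singular-value bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Absil and Oseledets proved that the Lie–Trotter retraction on the manifold $\mathcal M_r$ of rank-$r$ $m\times n$ matrices is of second order. Their statement is asymptotic, and its remainder deteriorates as the smallest nonzero singular value decreases. We prove versions that are uniform in the singular values and in the step length. Along any unit-speed geodesic, the local errors of Lie–Trotter steps of length at most $h$ sum to at most $6\sqrt r\,h$. If an off-diagonal block of the initial velocity has $r$th singular value $\delta>0$, then the geodesic exists for all positive times, and the local errors of $N$ graded steps covering a length $\ell$ sum to at most $108\sqrt r\,\ell/(\delta N^2)$. For $\max(m,n)\ge 2r$ and $0<\varepsilon\le 1/2$, we also construct a second-order retraction, defined on the whole tangent bundle and smooth near the zero section, whose curves with unit initial speed have total covariant acceleration at most $\varepsilon$ on $[0,\infty)$. It costs $O((m+n)r^2+r^5/\varepsilon^2)$ flops for every input. When $\delta>0$, its distance to the exponential map is $O(\varepsilon)$ times the step length, with a constant that depends only on $r$ and $\delta$.

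**Key words:** Fixed-rank manifold; second-order retraction; Lie–Trotter splitting; orthographic retraction; geodesic; small singular values; nuclear norm

## 1 Introduction

Let $0<r<\min(m,n)$, and give
$$\mathcal M_r=\{X\in\mathbb R^{m\times n}:\operatorname{rank}(X)=r\}$$
the metric induced by the Frobenius inner product. Algorithms on $\mathcal M_r$ replace geodesics by the curves $t\mapsto R(X,t\dot X)$ of a retraction $R$. The retraction is of second order when these curves match the geodesics up to $O(t^3)$. The main theorem of Absil and Oseledets [AO15, Theorem 3.3] establishes this property for the Lie–Trotter retraction, which comes from the projector-splitting integrator of [LO14].

The curvature of $\mathcal M_r$ at $X$ is of order $1/\sigma_r(X)$ [FL18], and the remainder $O(t^3)$ can be as large as $t^3/\sigma_r(X)^2$. The theorem therefore gives no control of a step that is long compared with $\sigma_r(X)$. The second-order results for the projective and orthographic retractions [AM12] and for the KLS retraction [SCK23] are asymptotic in the same way. So are the higher orders obtained on the unitary, Grassmann and Stiefel manifolds [GL18, GL26].

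Error bounds that ignore small singular values are known in dynamical low-rank approximation, from the first-order bound of [KLW16] to the high-order methods of Zhang and Hu [ZH26]. They assume a bounded, Lipschitz vector field on $\mathbb R^{m\times n}$. They do not cover the geodesic equation, whose right-hand side contains the pseudoinverse of the unknown. More accurate approximation of the exponential map on low-rank manifolds is raised as a goal in [Kni26, §7.8].

We strengthen [AO15, Theorem 3.3] in two ways. First, Theorem 4.1 gives an explicit error bound for a Lie–Trotter step of any length along a geodesic. The bound implies the second-order property, and its sum along the geodesic is controlled independently of the singular values. This sum is of first order for all geodesics. It is of second order, on a graded mesh, when an off-diagonal block of the initial velocity has full rank.

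Second, the second-order property says that the covariant acceleration of a retraction curve vanishes at $t=0$. For $\max(m,n)\ge2r$, Theorem 4.2 gives a second-order retraction for which this acceleration is also arbitrarily small in total over $[0,\infty)$, uniformly over all points and unit tangent vectors. Its cost has a bound independent of the input. Theorem 4.3 shows that, under the full-rank condition above, it approximates the exponential map uniformly in the foot point and the step length. We are not aware of an earlier retraction on $\mathcal M_r$ with either guarantee.

Section 2 fixes notation and Section 3 proves three estimates for curves in $\mathcal M_r$. The retractions are studied in Section 4. Section 5 examines sharpness, and Section 6 lists what remains open.

## 2 Background and preliminaries

### 2.1 The low-rank manifold

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. As in [Van13, AO15], a point and a tangent vector are represented as
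$$X=USV^\top,\qquad \dot X=U\dot SV^\top+U_pV^\top+UV_p^\top,\qquad U^\top U_p=0,\quad V^\top V_p=0, \tag{1}$$
where $U$ and $V$ have $r$ orthonormal columns and $S$ is invertible. We call $U_p$ and $V_p$ the off-diagonal blocks of $\dot X$. For $\|\dot X\|_F=1$, put
$$\delta(X,\dot X)=\max\{\sigma_r(U_p),\sigma_r(V_p)\}\in[0,1].$$
This number does not involve $S$. If $\max(m,n)\ge 2r$, it is positive for almost every direction $\dot X$. Otherwise it is always zero.

For $Y\in\mathcal M_r$, let $P_Y=YY^+$ and $Q_Y=Y^+Y$ be the projectors onto the column and row spaces. The tangent projector is
$$\mathcal P_YZ=Z-(I-P_Y)Z(I-Q_Y).$$
Thus $H$ is normal at $Y$ if and only if $P_YH=0$ and $HQ_Y=0$. Let $W_Y$ be the matrix obtained from $Y$ by replacing its nonzero singular values by $1$. It is tangent at $Y$, and $\|W_Y\|_F=\sqrt r$.

Orthogonal projectors of equal rank satisfy $\|P-\tilde P\|_2=\|(I-\tilde P)P\|_2$. Since $(I-P_{\tilde Y})P_Y=(I-P_{\tilde Y})(Y-\tilde Y)Y^+$, we have
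$$\max\{\|P_Y-P_{\tilde Y}\|_2,\ \|Q_Y-Q_{\tilde Y}\|_2\}\le \frac{\|Y-\tilde Y\|_2}{\sigma_r(Y)}\qquad(Y,\tilde Y\in\mathcal M_r). \tag{2}$$

### 2.2 Flop counts

Inputs and outputs are in the form (1), and arithmetic is exact. As is done for the SVD in [AO15], we count $O(r^3)$ flops for a singular value or eigenvalue problem of size $O(r)$.

### 2.3 Retractions and geodesics

We use the definition in [AO15, §2.3]. A retraction is a map $R$ into $\mathcal M_r$, defined and smooth at least near the zero section of $\mathrm T\mathcal M_r$, such that $c(t)=R(X,t\dot X)$ satisfies $c(0)=X$ and $c'(0)=\dot X$. It is of second order if $\mathcal P_Xc''(0)=0$ for all $(X,\dot X)$. A geodesic is a smooth curve $\gamma$ whose acceleration is normal at all times, and $\operatorname{Exp}(\gamma(0),t\gamma'(0))=\gamma(t)$.

Piecewise smooth curves are understood to be continuous, and $[c']$ denotes the jump of $c'$ at a breakpoint. The *total covariant acceleration* of such a curve in $\mathcal M_r$ is
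$$D(c)=\int\|\mathcal P_{c}\,c''\|_F\,dt+\sum\|[c']\|_F .$$
It vanishes exactly for geodesics. Since $c'$ is tangent, the speed $\|c'\|_F$ varies by at most $D(c)$.

## 3 Estimates along curves

The first estimate uses the subgradients of the nuclear norm [Wat92]. Bounding a time integral by the increase of a bounded monotone quantity is the device behind Morawetz inequalities [Mor68].

**Lemma 3.1 (total acceleration).** *Let $c$ be a smooth curve in $\mathcal M_r$ and let $\mu(t)=\frac{d}{dt}\|c(t)\|_*$. Then*
$$\mu=\langle W_c,c'\rangle,\qquad \mu'\ge\langle W_c,c''\rangle+\|(I-P_c)c''(I-Q_c)\|_* . \tag{3}$$
*In particular, a unit-speed geodesic $\gamma$ satisfies $|\mu|\le\sqrt r$ and $\mu'\ge\|\gamma''\|_*$, and hence $\int\|\gamma''\|_*\,dt\le2\sqrt r$.*

*Proof.* The nuclear norm is smooth on $\mathcal M_r$, since it equals $\operatorname{tr}\big((S^\top S)^{1/2}\big)$ in a smooth local factorization. Fix $t$, and let $H$ be normal at $c(t)$ with $\|H\|_2\le1$. Then $\|W_{c(t)}+H\|_2\le1$, so the function
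$$s\mapsto\|c(s)\|_*-\langle W_{c(t)}+H,c(s)\rangle$$
is nonnegative. It vanishes at $s=t$, so its first derivative there is zero and its second derivative is nonnegative. Maximizing over $H$ gives (3). ∎

The second estimate keeps a curve away from the matrices of lower rank.

**Lemma 3.2 (growth of the smallest singular value).** *Let $g:[0,T]\to\mathbb R^{m\times n}$ be piecewise smooth, with $g(0)=USV^\top\in\mathcal M_r$. Assume that $g''g^\top=0$ on each piece and that $[g']g^\top=0$ at each breakpoint. Put $U_p=(I-UU^\top)g'(0)V$. Then $\sigma_r(g(t))\ge t\,\sigma_r(U_p)$.*

*Proof.* We may assume that $U_p$ has rank $r$. Let $w$ be a unit vector in its range, and let $y=g^\top w$. The hypotheses give $\langle y,y''\rangle=0$ and $\langle y,[y']\rangle=0$. For $\eta>0$, the function $f=(\|y\|^2+\eta)^{1/2}$ is therefore $C^1$, and on each piece
$$f''=\|y'\|^2/f-\langle y,y'\rangle^2/f^3\ge0 .$$
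Letting $\eta\to0$ shows that $\|y\|$ is convex. Since $y(0)=0$,
$$\|g(t)^\top w\|\ge t\|y'(0)\|\ge t\|U_p^\top w\|\ge t\,\sigma_r(U_p).$$
This holds on an $r$-dimensional subspace, which proves the claim. ∎

**Corollary 3.3 (existence of geodesics).** *If $\|\dot X\|_F=1$ and $\delta=\delta(X,\dot X)>0$, then the geodesic $\gamma$ with initial data $(X,\dot X)$ exists on $[0,\infty)$, and $\sigma_r(\gamma(t))\ge\delta t$.*

*Proof.* Apply Lemma 3.2 to $\gamma$ or to $\gamma^\top$. The resulting bound keeps $(\gamma,\gamma')$ in a compact subset of $\mathrm T\mathcal M_r$ during any bounded time interval. ∎

The third estimate limits the total rotation of the column and row spaces.

**Lemma 3.4 (total rotation).** *Let $c:[0,T]\to\mathcal M_r$ be piecewise smooth. Assume that $\|c'\|_F\le v$, that $c'$ has total variation at most $K$ in the Frobenius norm, and that $\sigma_r(c(t))\ge\delta t$, where $0<\delta\le v$. Then $P=P_c$ and $Q=Q_c$ satisfy*
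$$\int_0^T(\|P'\|_2+\|Q'\|_2)\,dt\le\frac{2(K+3rv)}{\delta}.$$

*Proof.* By transposition it suffices to treat $Q$. Differentiating $c(I-Q)=0$ gives $QQ'=c^+c'(I-Q)$. Also $\|Q'\|_2=\|QQ'\|_2$, because $Q'$ is symmetric and off-diagonal with respect to $Q$.

Let $X=c(0)=\sum_{i=1}^r\sigma_iu_iv_i^\top$ be an SVD. Integration by parts gives
$$tc'(t)=c(t)-X+\int_0^ts\,dc'(s),$$
where the measure $dc'$ includes the jumps. Consequently,
$$\|Q'(t)\|_2\le\frac1{\delta t^2}\int_0^ts\,\|dc'(s)\|_F+\frac1t\sum_{i=1}^r\|\sigma_ic^+u_i\|\,\|(I-Q)v_i\|. \tag{4}$$
By Fubini's theorem, the first term has integral at most $K/\delta$.

For the sum, use $\|c-X\|_2\le vt$ and the identities
$$\sigma_ic^+u_i=Qv_i+c^+(X-c)v_i,\qquad \sigma_iv_i^\top(I-Q)=u_i^\top(X-c)(I-Q).$$
Together with $\|c^+\|_2\le1/(\delta t)$, they give
$$\|\sigma_ic^+u_i\|\le\min\Big\{\frac{2v}\delta,\frac{\sigma_i}{\delta t}\Big\},\qquad\|(I-Q)v_i\|\le\min\Big\{\frac{vt}{\sigma_i},1\Big\}.$$
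The $i$th term in (4) thus has integral at most
$$\int_0^{\sigma_i/v}\frac{2v^2}{\delta\sigma_i}\,dt+\int_{\sigma_i/v}^\infty\frac{\sigma_i}{\delta t^2}\,dt=\frac{3v}\delta .\qquad∎$$

## 4 Retractions on the low-rank manifold

### 4.1 Lie–Trotter retraction

The three substeps that define this retraction in [AO15, §3.7] combine into
$$R_{\rm KSL}(X,\dot X)=P_1(X+\dot X), \tag{5}$$
where $P_1=U_1U_1^\top$ and $U_1\hat S_1=(X+\dot X)V$ is an orthonormalization; see also [ZH26, §2]. If $(X+\dot X)V$ is rank deficient, we allow any choice of $U_1$ with $r$ orthonormal columns.

#### 4.1.1 Analysis

Errors are measured in the nuclear norm, so the bounds also hold in the Frobenius norm.

**Theorem 4.1 (uniform second-order estimate).** *Let $\gamma:[0,\ell]\to\mathcal M_r$ be a unit-speed geodesic, with $\mu$ as in Lemma 3.1. For a partition $0=t_0<\dots<t_N=\ell$, put $h_k=t_{k+1}-t_k$, $\Delta_k=\mu(t_{k+1})-\mu(t_k)$, and define the local errors*
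$$e_k=\|R_{\rm KSL}(\gamma(t_k),h_k\gamma'(t_k))-\gamma(t_{k+1})\|_* .$$

*(i) We have $\Delta_k\ge0$, $\sum_k\Delta_k\le2\sqrt r$, and*
$$e_k\le3h_k\Delta_k\min\Big\{1,\frac{2h_k}{\sigma_r(\gamma(t_k))}\Big\}. \tag{6}$$
*In particular, $\sum_ke_k\le6\sqrt r\,\max_kh_k$.*

*(ii) If $\delta=\delta(\gamma(0),\gamma'(0))>0$ and $t_k=\ell(k/N)^2$, then*
$$\sum_ke_k\le\frac{108\sqrt r\,\ell}{\delta N^2}.$$

For a single step of length $h$ we have $\Delta_0=O(h)$, so (6) gives $e_0=O(h^3)$. Since the orthographic retraction is of second order [AM12], this recovers [AO15, Theorem 3.3].

*Proof.* The claims about $\Delta_k$ follow from Lemma 3.1. To prove (6), take $t_k=0$ and drop the index. Put
$$X=\gamma(0),\quad Y=\gamma(h),\quad A=X+h\gamma'(0),\quad E=Y-A=\int_0^h(h-s)\gamma''(s)\,ds .$$
By Lemma 3.1,
$$\|E\|_*\le\int_0^h(h-s)\|\gamma''\|_*\,ds\le\beta,\qquad\text{where }\ \beta:=\|Y\|_*-\|X\|_*-h\mu(0)\le h\Delta .$$

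The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. Since $(I-P_1)AQ_X=0$, this gives
$$\|A\|_*\ge\|AQ_X\|_*+\|(I-P_1)A\|_* .$$
Moreover, $\|AQ_X\|_*\ge\langle W_X,A\rangle=\|X\|_*+h\mu(0)$ and $\|A\|_*\le\|Y\|_*+\beta$. It follows that
$$\|(I-P_1)A\|_*\le2\beta,\qquad\|Y-P_1A\|_*\le3\beta. \tag{7}$$
This is the first bound in (6).

For the second, we split the error as in the proof of [ZH26, Theorem 3.1]:
$$Y-P_1A=B+P_1E,\qquad B=(I-P_1)Y .$$
Let $\eta=h/\sigma_r(X)$. From $(I-P_1)X=-h(I-P_1)\gamma'(0)Q_X$ we obtain $\|P_1-P_X\|_2\le\eta$. By (2), for $0\le s\le h$,
$$\|P_1-P_{\gamma(s)}\|_2\le2\eta,\qquad\|Q_X-Q_{\gamma(s)}\|_2\le\eta .$$
Since $\gamma''(s)$ is normal at $\gamma(s)$, we deduce that $\|P_1E\|_*\le2\eta\beta$ and $\|EQ_X\|_*\le\eta\beta$. Now $\|B\|_*\le3\beta$ by (7), and
$$B=BQ_Y=(I-P_1)EQ_X+B(Q_Y-Q_X).$$
Hence $\|B\|_*\le4\eta\beta$ and $\|Y-P_1A\|_*\le6\eta\beta$. This proves (i).

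For (ii), Corollary 3.3 gives $\sigma_r(\gamma(t_k))\ge\delta t_k$. For $k\ge1$,
$$\frac{h_k^2}{t_k}=\frac{\ell(2k+1)^2}{k^2N^2}\le\frac{9\ell}{N^2},$$
so $e_k\le54\,\ell\Delta_k/(\delta N^2)$. The same bound holds for $k=0$, since $e_0\le3\ell\Delta_0/N^2$. Summing over $k$ finishes the proof. ∎

### 4.2 Piecewise orthographic retraction

In Theorem 4.1, each step starts on the geodesic. We now build a curve from the initial data alone. Throughout this subsection,
$$\max(m,n)\ge2r,\qquad0<\varepsilon\le\tfrac12,\qquad\theta=\frac{\varepsilon}{10\sqrt r}.$$

The building block is the orthographic retraction [AM12], [AO15, §3.2]. For data (1), its curve is
$$o(s)=X+s\dot X+s^2U_pS_s^{-1}V_p^\top=(U+F_s)S_s(V+G_s)^\top, \tag{8}$$
where $S_s=S+s\dot S$, $F_s=sU_pS_s^{-1}$ and $G_s=sV_pS_s^{-\top}$. Both $o(s)-X-s\dot X$ and $o''(s)$ are normal at $X$. Furthermore,
$$\|P_{o(s)}-P_X\|_2=\frac{\|F_s\|_2}{\sqrt{1+\|F_s\|_2^2}},\qquad\|Q_{o(s)}-Q_X\|_2=\frac{\|G_s\|_2}{\sqrt{1+\|G_s\|_2^2}}. \tag{9}$$

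We join such arcs by the force-free RATTLE update [And83], [HLW06, §VII.1]. To this classical update we add a step-length rule based on the rotation of the subspaces, and one small perturbation of the velocity.

Given $(X,\dot X)$ with $\|\dot X\|_F=1$, set $t_0=0$ and $(X_0,\dot X_0)=(X,\dot X)$. For $k=0,1,\dots$, let $o_k$ be the arc (8) issued from $(X_k,\dot X_k)$, and proceed as follows.

1. If $k=0$, let $h_0=\theta\sigma_r(X)/2$. If $k\ge1$, let $h_k$ be the smallest $s>0$ at which one of the matrices
$$\theta^2S_s^\top S_s-s^2U_p^\top U_p,\qquad\theta^2S_sS_s^\top-s^2V_p^\top V_p, \tag{10}$$
formed from $(X_k,\dot X_k)$, is singular. Let $h_k=\infty$ if there is no such $s$.

2. Set $c(t_k+s)=o_k(s)$ for $0\le s\le h_k$. Stop if $h_k=\infty$. Otherwise set
$$t_{k+1}=t_k+h_k,\qquad X_{k+1}=o_k(h_k),\qquad\dot X_{k+1}=\mathcal P_{X_{k+1}}\frac{X_{k+1}-X_k}{h_k}.$$

3. If $k=0$, modify $\dot X_1$. If $m\ge2r$, take a thin SVD of its block $U_p$ with left singular vectors orthogonal to the range of $X_1$, and raise to $\theta$ every singular value below $\theta$. If $n\ge2r$, do likewise with $V_p$.

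Fix the choices in step 3 once for each point and direction, and define
$$R_\varepsilon(X,t\dot X)=c(t)\qquad(t\ge0,\ \|\dot X\|_F=1). \tag{11}$$

#### 4.2.1 Analysis

**Theorem 4.2 (second-order property on the half-line).** *Let $\max(m,n)\ge2r$ and $0<\varepsilon\le1/2$. Then $R_\varepsilon$ is defined on all of $\mathrm T\mathcal M_r$ and takes values in $\mathcal M_r$. It equals the orthographic retraction near the zero section, so it is a second-order retraction. For every $X$ and every unit tangent vector $\dot X$, the curve $c:[0,\infty)\to\mathcal M_r$ in (11) consists of at most $1600\,r^2/\varepsilon^2$ arcs and satisfies*
$$D(c)\le\varepsilon .$$
*In particular, $\|R_\varepsilon(X,t\dot X)-X\|_F\le(1+\varepsilon)t$.*

*Proof.* By transposition, assume $m\ge2r$.

*The steps are well defined.* On the first arc, $\sigma_r(S_s)\ge\sigma_r(X)/2$, so $\|F_s\|_2,\|G_s\|_2\le\theta$. After step 3, the block $U_p$ of $\dot X_1$ has rank $r$.

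Suppose that the block $U_p$ of $\dot X_k$ has rank $r$ for some $k\ge1$. The matrices (10) are positive definite at $s=0$ and remain positive semidefinite up to $h_k$. The first one then forces $S_s$ to be invertible. Thus the arc lies in $\mathcal M_r$, and $\|F_s\|_2,\|G_s\|_2\le\theta$ along it. If $h_k<\infty$, one of these norms equals $\theta$ at $s=h_k$. In that case
$$(I-P_{X_{k+1}})\dot X_{k+1}Q_{X_{k+1}}=-h_k^{-1}(I-P_{X_{k+1}})X_kQ_{X_{k+1}} .$$
By (9), $X_kQ_{X_{k+1}}$ has rank $r$. The ranges of $X_k$ and $X_{k+1}$ intersect trivially, because $F_{h_k}$ has rank $r$. So the displayed matrix, and with it the next block $U_p$, has rank $r$.

*The covariant acceleration is small.* Let $Y$ lie on arc $k$, and let $H$ be normal at $X_k$. By (9), the projectors of $Y$ and $X_k$ differ by at most $\theta$ in the spectral norm. Therefore
$$\begin{gathered}\|\mathcal P_YH\|_F\le\sqrt2\,\theta\|H\|_*,\qquad|\langle W_Y,H\rangle|\le\|P_YHQ_Y\|_*\le\theta^2\|H\|_*,\\ \|(I-P_Y)H(I-Q_Y)\|_*\ge(1-2\theta)\|H\|_* .\end{gathered} \tag{12}$$

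Restrict $c$ to a bounded interval $[0,T]$ that ends inside one of the arcs, and write $D$ for its total covariant acceleration there. Let $a_k$ be the integral of $\|c''\|_*$ over the part of arc $k$ in $[0,T]$, and let $a=\sum_ka_k$. By (3) and (12), arc $k$ contributes at most $\sqrt2\,\theta a_k$ to $D$, and it increases $\mu$ by at least $(1-2\theta-\theta^2)a_k$.

Apart from step 3, the jump of $c'$ at $t_{k+1}$ is $\mathcal P_{X_{k+1}}H_k$, where
$$H_k=\frac{X_{k+1}-X_k}{h_k}-o_k'(h_k)=-\frac1{h_k}\int_0^{h_k}s\,o_k''(s)\,ds .$$
This matrix is normal at $X_k$, and $\|H_k\|_*\le a_k$. By (12), the jump contributes at most $\sqrt2\,\theta a_k$ to $D$ and decreases $\mu$ by at most $\theta^2a_k$. Step 3 contributes at most $\sqrt{2r}\,\theta$ to $D$. It leaves $\mu$ unchanged, since it alters only off-diagonal blocks.

Since $|\mu|\le\sqrt r\,\|c'\|_F$ and $\|c'(T)\|_F\le1+D$, we obtain
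$$D\le\sqrt{2r}\,\theta+2\sqrt2\,\theta a,\qquad(1-2\theta-2\theta^2)\,a\le\sqrt r\,(2+D).$$
As $\theta\le1/20$, the second inequality gives $a\le1.12\sqrt r\,(2+D)$. The first then gives $D\le\varepsilon(0.776+0.317D)$. With $\varepsilon\le1/2$, we conclude that
$$D\le\varepsilon,\qquad\|c'\|_F\le\tfrac32,\qquad\int\|c''\|_*\,dt\le2.8\sqrt r . \tag{13}$$
The total variation of $c'$ is at most $a+D\le3.3\sqrt r$. None of these bounds depends on $T$.

*There are few arcs.* Let $t$ belong to arc $k\ge1$, with $t>t_k$. Consider the polygon through $X_1,\dots,X_k,c(t)$ at the times $t_1,\dots,t_k,t$. At an interior vertex $X_j$, the incoming and outgoing velocities both have tangent projection $\dot X_j$, so their difference is normal. The initial velocity has tangent projection $\dot X_1$. Lemma 3.2 therefore gives
$$\sigma_r(c(t))\ge\theta\,(t-t_1).$$
Apply Lemma 3.4 from time $t_1$, with $\delta=\theta$, $v=3/2$ and $K=3.3\sqrt r$. The total rotation is at most $15.6\,r/\theta$. By (9), every finite arc with $k\ge1$ accounts for at least $\theta/\sqrt{1+\theta^2}$ of it. The total number of arcs is thus at most
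$$2+15.7\,r/\theta^2\le1600\,r^2/\varepsilon^2 .$$

It follows that some $h_k$ is infinite. Hence $c$ is defined on $[0,\infty)$, and (13) holds there. Finally, $R_\varepsilon$ is the orthographic retraction on the open set $\{\|\dot X\|_F<\theta\sigma_r(X)/2\}$. ∎

The construction can also preserve symmetry, which (5) does not [AO15, §4.3]. If $X$ and $\dot X$ are symmetric, take $V=U$ and modify $U_p$ and $V_p$ identically in step 3. Every arc (8) is then symmetric.

#### 4.2.2 Distance to the exponential map

Theorem 4.2 bounds the residual in the geodesic equation, and it applies even when the geodesic leaves $\mathcal M_r$ in finite time. Under the condition of Corollary 3.3, we can also bound the distance to the geodesic. The constant below is very large. What matters is that it involves neither the singular values of $X$, nor $t$, nor $m$ and $n$.

**Theorem 4.3 (uniform approximation of the exponential).** *Let $\max(m,n)\ge2r$, $0<\varepsilon\le1/2$, $\|\dot X\|_F=1$ and $\delta=\delta(X,\dot X)>0$. Then, for all $t\ge0$,*
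$$\|R_\varepsilon(X,t\dot X)-\operatorname{Exp}(X,t\dot X)\|_F\le e^{500r/\delta^2}\,\varepsilon t .$$

*Proof.* Let $\gamma$ be the geodesic, let $P,Q,\mathcal P$ be the projectors at $\gamma(t)$, and put $\omega=\|P'\|_2+\|Q'\|_2$. The operator norm of $\mathcal P'$ is at most $\omega$. By (2), Corollary 3.3, and Lemmas 3.1 and 3.4,
$$\omega(t)\le\frac2{\delta t},\qquad\int_0^\infty\omega\,dt\le\frac{10r}\delta .$$
Define
$$E=c-\gamma,\qquad x=\|E\|_F/t,\qquad y=\|\mathcal PE'\|_F,\qquad z(t)=\sup_{0<s\le t}\max\{x(s),8y(s)\}.$$
By (13), $x$ and $y$ are at most $5/2$. By (2), $\|P_c-P\|_2$ and $\|Q_c-Q\|_2$ are at most $x/\delta$, so $\mathcal P_c-\mathcal P$ has norm at most $2x/\delta$.

Differentiating $\gamma=P\gamma Q$ gives $\gamma'=P'\gamma+P\gamma'Q+\gamma Q'$. Also, $\gamma(I-Q_c)=-E(I-Q_c)$ and $(I-P_c)\gamma=-(I-P_c)E$. Therefore
$$\|(I-\mathcal P_c)E'\|_F=\|(I-P_c)\gamma'(I-Q_c)\|_F\le\omega tx+x^2/\delta^2,$$
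and consequently
$$\|E'\|_F\le y+(2x/\delta)\|E'\|_F+\omega tx+x^2/\delta^2 .$$

Consider an interval $(0,T]$ on which $x\le\delta^2/4$. There,
$$\|E'\|_F\le2y+x/2+2\omega tx\le\big(\tfrac34+2\omega t\big)z\le5z/\delta .$$
Integrating the middle bound gives
$$x(t)\le\tfrac34z(t)+2\int_0^t\omega z\,ds. \tag{14}$$
Since $\mathcal P\gamma''=0$, on each arc we have
$$(\mathcal PE')'=\mathcal P'E'+\mathcal P_cc''+(\mathcal P-\mathcal P_c)c''.$$
The middle term and the jumps together contribute at most $D(c)\le\varepsilon$. Thus
$$8y(t)\le8\varepsilon+\frac1\delta\int_0^t(40\omega+16\|c''\|_F)\,z\,ds. \tag{15}$$

The right-hand sides of (14) and (15) are nondecreasing, so one of them bounds $z(t)$. If the first does, then $z(t)\le8\int_0^t\omega z\,ds$. In both cases, $z(t)$ is at most the right-hand side of (15). Gronwall's inequality and (13) give
$$z\le8\varepsilon\,e^{448r/\delta^2}\qquad\text{on }(0,T].$$

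The function $x$ is continuous and tends to $0$ as $t\to0$. If $8\varepsilon e^{448r/\delta^2}<\delta^2/4$, the condition $x\le\delta^2/4$ therefore persists for all time, and the theorem follows. Otherwise,
$$x\le\tfrac52\le80\,\delta^{-2}\varepsilon\,e^{448r/\delta^2}\le\varepsilon\,e^{500r/\delta^2}.\qquad∎$$

#### 4.2.3 Flop count

We use the reduction to a small core matrix that [Van13, §3] uses for the projective retraction. Choose $\bar U$ with $\min(m,2r)$ orthonormal columns whose range contains the ranges of $U$ and $U_p$. Choose $\bar V$ similarly. The arcs and projections preserve the form $\bar UY\bar V^\top$, and step 3 can be carried out within this form. The whole procedure thus runs on matrices of size at most $2r\times2r$.

Forming these matrices and recovering the output factors costs $O((m+n)r^2)$. Each arc costs $O(r^3)$, since (10) amounts to two quadratic eigenvalue problems of size $r$. By Theorem 4.2, the total for every input is
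$$O\big((m+n)r^2+r^5/\varepsilon^2\big).$$

The dependence on $\varepsilon$ improves if a logarithm of $\sigma_r(X)$ is allowed.

**Proposition 4.4 (refined count).** *Let $\min(m,n)\ge2r$, $0<\varepsilon\le 1/2$ and $\kappa=1+\ell/\sigma_r(X)$. The number of arcs of $c$ that meet $[0,\ell]$ is $O\big(r^{3/2}\varepsilon^{-1}\log(r\kappa/\varepsilon)\big)$, with an absolute constant.*

*Proof.* Let $Z$ be an orthonormal basis for the range of the block $U_p$ of $\dot X_1$, after step 3. Write $F_k$ and $G_k$ for the values of $F_s$ and $G_s$ at the end of a finite arc $k$, and put $J_k=(I+G_k^\top G_k)^{1/2}$. Choose the row bases so that $V_{k+1}=(V_k+G_k)J_k^{-1}$. Define $M_k=Z^\top X_kV_k$ and $\dot M_k=Z^\top\dot X_kV_k$. For $k\ge1$, equation (8) and step 2 give
$$M_{k+1}=(M_k+h_k\dot M_k)J_k,\qquad h_k\dot M_{k+1}=M_{k+1}-M_kJ_k^{-1}.$$

Since $M_1=0$, we have $|\det M_2|\ge(h_1\theta)^r$ and $M_2^{-1}\dot M_2=I/h_1$. By induction, for $k\ge2$ the matrix $M_k$ is invertible and $\Gamma_k=M_k^{-1}\dot M_k$ is symmetric positive definite, with
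$$h_k\Gamma_{k+1}=I-J_k^{-1}B_kJ_k^{-1},\qquad B_k=(I+h_k\Gamma_k)^{-1}.$$

Put $x=h_k\operatorname{tr}\Gamma_k$ and $q=\|G_k\|_2^2/(1+\|G_k\|_2^2)$. Then $B_k\succeq I/(1+x)$, and so
$$h_k\operatorname{tr}\Gamma_{k+1}=\operatorname{tr}(I-B_k)+\operatorname{tr}\big(B_k(I-J_k^{-2})\big)\ge\frac{x+q}{1+x}.$$
Also $|\det M_{k+1}|\ge(1+x)|\det M_k|$. The quantity $\Phi_k=(\det M_k)^2\operatorname{tr}\Gamma_k$ therefore satisfies
$$\Phi_{k+1}\ge(1+q/x)(1+x)\,\Phi_k\ge(1+\sqrt q)^2\,\Phi_k. \tag{16}$$

Initially, $\Phi_2\ge r\theta^{2r}h_1^{2r-1}$. If $t_k\le\ell$, then (13) gives $\|M_k\|_2\le3\ell/2$ and $\|\dot M_k\|_2\le3/2$. Hence
$$\Phi_k=\det(M_k)\operatorname{tr}\big(\operatorname{adj}(M_k)\dot M_k\big)\le r(3/2)^{2r}\ell^{2r-1}.$$
Moreover, $\sigma_r(X_1)\ge\sigma_r(X)/2$ and $\|\dot X_1\|_F\le3/2$ imply $h_1\ge\theta\sigma_r(X)/6$. So $\Phi_k/\Phi_2\le(9\kappa/\theta^2)^{2r}$ whenever $k\ge2$ and $t_k\le\ell$.

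By (16), only $O(r\theta^{-1}\log(\kappa/\theta))$ arcs within $[0,\ell]$ end with $\|G_k\|_2=\theta$. By transposition, the same holds for those that end with $\|F_k\|_2=\theta$. ∎

## 5 Examples

One explicit geodesic shows that several of the bounds have the right size. Let $m=n=2$ and $r=1$, and put
$$\gamma(t)=\rho\,uu^\top,\qquad\rho=\sqrt{1+t^2},\qquad u=\begin{bmatrix}\cos\psi\\ \sin\psi\end{bmatrix},\qquad\psi=\frac{\arctan t}{\sqrt2}.$$
With $u_\perp=du/d\psi$, differentiation gives $\|\gamma'\|_F=1$ and $\gamma''=\rho^{-3}u_\perp u_\perp^\top$. Thus $\gamma$ is a geodesic, and its initial data have $\delta=1/\sqrt2$. The same holds for $\sigma\gamma(t/\sigma)$, for every $\sigma>0$.

### 5.1 Total acceleration

We have $\int_{\mathbb R}\|\gamma''\|_*\,dt=2$. The block-diagonal curve with $r$ blocks $\gamma(t/\sqrt r)$ is a unit-speed geodesic of rank $r$, and it attains the constant $2\sqrt r$ of Lemma 3.1.

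### 5.2 Lie–Trotter steps

With $s=h/\sqrt2$, formula (5) gives
$$R_{\rm KSL}(\gamma(0),h\gamma'(0))=\begin{bmatrix}1&s/(1+s^2)\\ s&s^2/(1+s^2)\end{bmatrix}. \tag{17}$$
The error in the lower left entry is $h/\sqrt2-\frac12\rho(h)\sin2\psi(h)$. It equals $h^3/(6\sqrt2)+O(h^5)$ for small $h$, and it exceeds $h/4$ for large $h$.

After rescaling, the error is of order $h^3/\sigma^2$ when $h\ll\sigma$, and of order $h$ when $h\gg\sigma$. So the remainder in [AO15, Theorem 3.3] is not uniform. It also follows that the first-order sum in Theorem 4.1(i) cannot be improved in order, and that part (ii) would be false on an equidistant mesh.

The rate $N^{-2}$ is optimal as well. For $0\le t<t+h\le1$,
$$\big(\gamma(t+h)-R_{\rm KSL}(\gamma(t),h\gamma'(t))\big)u(t)=\int_0^h(h-s)\gamma''(t+s)u(t)\,ds .$$
The second component of $\gamma''(t+s)u(t)$ is at most $-bs$ for an absolute constant $b>0$. Hence every partition of $[0,1]$ into $N$ steps has
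$$\sum_ke_k\ge\frac b6\sum_kh_k^3\ge\frac b{6N^2}.$$

### 5.3 Covariant acceleration

The speed of the curve (17) tends to $1/\sqrt2$, so its total covariant acceleration is at least $1-1/\sqrt2$. The orthographic curve with the same initial data has unbounded speed, so its total covariant acceleration is infinite. Neither retraction satisfies the bound of Theorem 4.2 for small $\varepsilon$.

Now let $c$ be any concatenation of $N$ orthographic arcs on $[0,1]$, with the initial data of $\gamma$ and with $D(c)\le\varepsilon$. For small $\varepsilon$, Gronwall's inequality keeps $(c,c')$ close to $(\gamma,\gamma')$. On an arc $o$, with $P=P_o$ and $Q=Q_o$,
$$\mathcal P_{o(s)}o''(s)=s\big(P'(0)o''(0)+o''(0)Q'(0)\big)+O(s^2).$$
For the arc issued from $(\gamma(t),\gamma'(t))$, the coefficient of $s$ is $\psi'\rho^{-3}(uu_\perp^\top+u_\perp u^\top)\ne0$. By compactness, an arc of $c$ of duration $h$ contributes at least $b'h^2$ to $D(c)$, for an absolute constant $b'>0$. Hence $N\ge b'/\varepsilon$. On this example, the dependence on $\varepsilon$ in Proposition 4.4 is therefore optimal, up to the logarithm, among concatenations of orthographic arcs.

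## 6 Concluding comments

Although $\mathcal M_r$ has unbounded curvature, a unit-speed geodesic has total acceleration at most $2\sqrt r$. This bound, together with the linear growth of the smallest singular value, is what allows the second-order property to be stated without singular-value bounds.

Some limits remain. The retraction $R_\varepsilon$ needs $\max(m,n)\ge2r$, because step 3 uses $r$ directions outside the current column or row space. We do not know whether this condition can be removed. We make no claim that $R_\varepsilon$ is continuous in $(X,\dot X)$ away from the zero section. The constants in Theorems 4.2 and 4.3 have not been optimized, and we have not studied rounding errors or run times. It is also open whether a nearly linear number of arcs in $1/\varepsilon$ suffices without the factor $\log\kappa$.
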